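# Sharp Bounds for Mediation Analysis under Arbitrary Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation studies often record mediators and outcomes only for the units that complete some process, along with baseline data on all who started it. Reweighting recovers direct, indirect, and path-specific effects when the baseline data explain selection. We determine what can be learned when they do not. For every causal directed acyclic graph (DAG), every choice of parents for the selection node, and every edge-consistent path-specific counterfactual, we characterize the set of means compatible with the data. This set is defined by a nonconvex system, yet its endpoints are the values of convex programs. For categorical data these are geometric programs, solvable in polynomial time. The bounds are always valid. They are sharp provided that unselected units may take values not seen in the data, which is automatic for continuous variables. The result extends to natural direct effects and to other contrasts satisfying a graphical condition. In the standard mediation model, both natural effects have explicit sharp bounds. We also show that the problem becomes NP-hard if mediators are known to be binary, if two mediators are confounded, or if the condition on contrasts is dropped.

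**Keywords:** Causal Inference, Geometric Programming, Mediation Analysis, Partial Identification, Selection Bias

## 1 Introduction

Studies of disparities in medical decisions often ask how an exposure acts on a decision, and the people who reach that decision are rarely representative. Khan et al. (2025) give an example from liver transplantation. They ask how much of the effect of socioeconomic position on being listed passes through a psychosocial review. The review and the listing decision are available only for patients who finish a demanding evaluation, while baseline covariates are available for everyone referred. They give graphical conditions under which a reweighted mediation formula identifies the effects in the referred population, and they leave complete algorithms as an open problem.

Their conditions fail if dropout depends on the mediator. This is a real possibility: the review assesses housing, transportation, and social support, and these also determine whether a patient can finish the evaluation. The effects are then generally not point identified. A complete answer should report exactly which values remain possible.

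Worst-case bounds under missing data go back to Manski (1990) and Horowitz and Manski (2000). Linear programming gives sharp causal bounds for special graphs (Balke and Pearl, 1997; Sjölander, 2009; Gabriel et al., 2023; Sachs et al., 2023; Bellot, 2026). The general method of Duarte et al. (2024) reduces discrete problems to nonconvex polynomial programs, which it solves by branch and bound with no polynomial time guarantee. Under selection, Zaffalon et al. (2022) approximate bounds from the inside by repeated runs of the EM algorithm. Cortes-Gomez et al. (2023), who use external moment constraints, note that even the average treatment effect is nonconvex in the selection weights, and they compute local optima. For mediation, Huber and Lafférs (2022) obtain bounds by perturbing inverse probability weights, and Zuo et al. (2022) obtain identification under particular missingness mechanisms. To our knowledge, no exact and efficient method is available for general DAGs, even for total effects.

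This paper makes three contributions. First, we show that sharp bounds under selection are convex optimization problems, for every DAG and every selection structure (Theorems 1–3). Second, we solve these problems explicitly in the standard mediation model (Theorem 4). Third, we show that three natural extensions are NP-hard (Theorem 5).

## 2 Background

### 2.1 Graphical Models and Mediation

Let $G$ be a DAG on a finite set $V$. Each variable $v$ takes values $\omega_v$ in a standard Borel space $\Omega_v$. A set of vertices is *ancestral* if it contains the parents of all its members. A model assigns to each $v$ a probability kernel $K_v(\cdot\mid\omega_{\mathrm{Pa}(v)})$, and the population law $P$ is the product of these kernels.

Let $X\subset V$ be a set of exposures and let $Y\notin X$ be an outcome descending from $X$. We study means of $f(Y)$ for a measurable $f:\Omega_Y\to[0,1]$. This covers probabilities and, after rescaling, bounded outcomes.

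An *edge intervention* $\alpha$ specifies, for each $v\notin X$, a value $\alpha_v$ for the parents of $v$ that lie in $X$. Equivalently, it is a joint intervention on the extended nodes of Malinsky et al. (2019). It is *ordinary* if each exposure receives the same value on all its edges. Every edge-consistent counterfactual $Y(\pi,x,x')$ is of this form, with $x$ on the first edges of the paths in $\pi$ and $x'$ on the other edges out of $X$.

Let $H$ be the set of vertices with a directed path to $Y$ that avoids $X$, including $Y$ itself. Under the extended graph model, or under structural equations with independent errors, the counterfactual mean is given by the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016):

$$
\psi_\alpha=\int f(\omega_Y)\prod_{v\in H}K_v(d\omega_v\mid \omega_{\mathrm{Pa}(v)\setminus X},\alpha_v). \tag{1}
$$

Effects are contrasts of two such means. Writing $Y$ for $f(Y)$, the natural direct and indirect effects are

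$$
\mathrm{NDE}=E[Y(x,M(x'))]-E[Y(x')],\qquad \mathrm{NIE}=E[Y(x)]-E[Y(x,M(x'))].
$$

An analyst may assume only that covariates $Z$ control confounding, so that the mediation formula holds in the population. This corresponds to the complete DAG on $(Z,X,M,Y)$, with the externally recorded covariates ordered first.

### 2.2 Selection Bias and External Data

We allow several samples $j=1,\dots,J$. Sample $j$ has a binary selection node $S_j$ with no children, and it records an ancestral set $W_j\supseteq\mathrm{Pa}(S_j)$ on the units with $S_j=1$. A model also specifies the selection probabilities $s_j(\omega_{\mathrm{Pa}(S_j)})\in[0,1]$. The data are the measures

$$
Q_j(\cdot)=P(W_j\in\cdot\,,\ S_j=1).
$$

In particular, each selection rate is known. We write $A_j\subseteq W_j$ for the set of ancestors of $S_j$ in $V$.

External data form an *unselected* sample, with $\mathrm{Pa}(S_j)=\emptyset$ and $S_j\equiv1$. The *referral design* has two samples: an unselected one recording a baseline set $T$, and a selected one recording $V$.

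Fix $\sigma$-finite reference measures $\mu_v$ such that each $Q_j$ has a density $q_j$ with respect to their product. Typically $\mu_v$ is Lebesgue measure, or counting measure on the recorded categories. We write $q_j(\omega_B)$ for marginal densities. Exposure values used in interventions are assumed to have positive reference measure.

**Definition 1. Identified Set.** A model is *compatible* if it reproduces every $Q_j$. The identified set $I_\alpha$ is the set of values of $\psi_\alpha$ over compatible models. Its infimum and supremum are the *sharp bounds*.

We assume throughout that a compatible model exists.

Selection is *unrestricted* if each sample is either unselected or has $\mathrm{Pa}(S_j)=W_j$. A family of kernels then belongs to a compatible model exactly when the law of $W_j$ dominates $Q_j$ setwise for every $j$, since we can take $s_j=dQ_j/dP$. This case covers unmeasured causes shared by a selection node and a single variable.

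Unrestricted selection also covers arbitrary dropout in stages, where $W_1\subset\dots\subset W_J$ and $S_1\ge\dots\ge S_J$. The nesting adds no constraint on $P$. Once the units with $S_{j+1}=1$ are chosen, the others have $W_j$-law $P-Q_{j+1}\ge Q_j-Q_{j+1}$, so the units that leave after stage $j$ can be chosen among them.

Call a point of $\Omega_v$ *unseen* if it has $\mu_v$-measure zero. Such a value has probability zero in every sample.

**Assumption 1. Open Ranges.** Every $\Omega_v$ contains two unseen values. Those of $Y$ can be chosen to have $f=0$ and $f=1$.

For continuous variables this holds as soon as $f$ attains 0 and 1. For a categorical variable, it means that we do not assume the unselected units to fall in the recorded categories. The assumption enlarges the class of models, so it is needed for sharpness and never for validity.

## 3 Sharp Bounds on Path Specific Effects under Selection Bias

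### 3.1 Deficient Kernels

In the logarithms of the kernels, the data constraints are linear and (1) is convex. The only nonconvex constraint is that each kernel has total mass exactly one. We therefore allow smaller mass.

**Definition 2. Deficient Kernels.** Let $\Theta$ be the set of families $\theta$ of nonnegative measurable functions $\theta_v(\omega_v\mid\omega_{\mathrm{Pa}(v)})$ satisfying the following conditions.

- **(C1)** $\int\theta_v(\omega_v\mid\omega_{\mathrm{Pa}(v)})\,d\mu_v\le1$ for all $v$ and $\omega_{\mathrm{Pa}(v)}$.
- **(C2)** For each $j$ there is a measurable $s_j(\omega_{\mathrm{Pa}(S_j)})\in[0,1]$ such that, almost everywhere,

$$
s_j\prod_{v\in B}\theta_v=q_j(\omega_B)\qquad\text{for } B=A_j \text{ and for } B=W_j .
$$

The corresponding version of the edge g-formula is

$$
\ell_\alpha(\theta;f)=\int f(\omega_Y)\prod_{v\in H}\theta_v(\omega_v\mid \omega_{\mathrm{Pa}(v)\setminus X},\alpha_v)\,d\mu_H .
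$$

Our main result is that this relaxation loses nothing.

**Theorem 1.** *Under Assumption 1, for every DAG, every collection of samples as in Section 2.2, and every edge intervention $\alpha$,*

$$
I_\alpha=\bigcup_{\theta\in\Theta}\big[\ell_\alpha(\theta;f),\ 1-\ell_\alpha(\theta;1-f)\big]. \tag{2}
$$

*This set is an interval with endpoints*

$$
L_\alpha=\inf_{\theta\in\Theta}\ell_\alpha(\theta;f),\qquad U_\alpha=1-\inf_{\theta\in\Theta}\ell_\alpha(\theta;1-f). \tag{3}
$$

*Both problems are convex in $\log\theta$: the set $\Theta$ is closed under pointwise weighted geometric means, and $\ell_\alpha$ is log-convex along them. Without Assumption 1, we still have $I_\alpha\subseteq[L_\alpha,U_\alpha]$.*

All proofs are in the Appendix. The idea is that the mass missing from a kernel can be placed on an unseen value, which each descendant passes on. The signal reaches the selection node, which hides the unit. It also reaches the outcome, which takes an extreme value. Every step is local, so all independences in $G$ are preserved.

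The ingredients have precedents. The log-linear structure of selected DAG models was studied by Lauritzen (1999) and Evans and Didelez (2015). The logarithmic change of variables is that of geometric programming (Duffin et al., 1967). Absorbing rejected units into an extra outcome is familiar from Bell experiments (Pearle, 1970). What is new is that the relaxation describes the causal identified set exactly.

Theorem 1 contains the reweighted formula as a special case. Take the referral design with $\mathrm{Pa}(S)\subseteq T$ and positive densities. Then $\theta_v$ must be the population conditional for $v\in T$ and the selected-sample conditional for $v\notin T$. Hence $L_\alpha=U_\alpha$, and the common value is the reweighted edge g-formula of Khan et al. (2025), which builds on Correa et al. (2018).

### 3.2 Direct, Indirect, and Path-Specific Contrasts

Subtracting two sharp intervals need not give a sharp interval, because both means come from the same model. For edge interventions $\alpha$ and $\beta$, let

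$$
D=\{v\in H:\alpha_v\ne\beta_v\}.
$$

Call $v$ *determined* if, for some $j$, we have $v\in W_j\setminus A_j$ and $q_j(\omega_{\mathrm{Pa}(v)})>0$ almost everywhere.

**Theorem 2.** *Suppose that Assumption 1 holds, and that every undetermined vertex of $H$ has a directed path within $H$, possibly of length zero, to a vertex of $D$. Then the identified set of $(\psi_\alpha,\psi_\beta)$ is*

$$
\bigcup_{\theta\in\Theta}\big[\ell_\alpha(\theta;f),1-\ell_\alpha(\theta;1-f)\big]\times\big[\ell_\beta(\theta;f),1-\ell_\beta(\theta;1-f)\big].
$$

*In particular, for every $\rho\ge0$, the sharp lower bound on $\psi_\alpha-\rho\psi_\beta$ is the value of the convex problem*

$$
\inf_{\theta\in\Theta}\{\ell_\alpha(\theta;f)+\rho\,\ell_\beta(\theta;1-f)\}-\rho. \tag{4}
$$

Taking $\rho=1$ gives the difference scale. The sharp lower bound on the risk ratio is the largest $\rho$ for which (4) is nonnegative. Upper bounds follow by exchanging $\alpha$ and $\beta$.

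The graphical condition holds whenever $Y\in D$. Thus, in a graph with the edge $X\to Y$, it covers the total effect, the NDE, and every path-specific effect that includes that edge, whatever the selection mechanism. It also covers indirect effects when all undetermined variables lie at or upstream of the mediators in $D$.

**Corollary 1.** *Suppose that each $\mu_v$ is counting measure on a finite set, that some sample records $V$, and that the $q_j$ are given as tables with least positive entry $q_{\min}$. Then (3) and (4) are geometric programs of size polynomial in the tables. They can be solved to within $\delta$, in the objective and in each constraint, with a number of arithmetic operations polynomial in the input size, $\log(1/q_{\min})$, and $\log(1/\delta)$.*

### 3.3 Dispensing with Unseen Values

When selection is unrestricted, much less than Assumption 1 is needed. Let $T$ be a possibly empty set recorded without selection, such that no vertex of $T\cap H$ descends from $X$. Put $H^\circ=H\setminus(T\cup\{Y\})$.

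**Theorem 3.** *Suppose that selection is unrestricted and that $f$ attains 0 and 1. In Theorem 1, and in Theorem 2 with $Y\in D$, Assumption 1 can be replaced by either of the following.*

*(a) Each variable in $H^\circ$ has an unseen value.*

*(b) The interventions are ordinary and $\mathrm{Pa}(Y)=V\setminus\{Y\}$.*

*Moreover:*

*(c) Take the referral design, with selected density $q$ and external density $p_T$. Let the $\mu_v$ be probability measures, nonatomic for $v\in H^\circ$, and let $f$ have essential infimum 0 and essential supremum 1. Suppose that $q/p_T$ is bounded and that $(p_T,\lambda q)$ admits a compatible model for some $\lambda>1$. Then $L_\alpha$ and $U_\alpha$ remain sharp among models whose kernels all have densities.*

Part (a) allows binary exposures and outcomes. Part (b) needs no unseen values at all, and it includes the g-formula for time-varying treatments under arbitrary attrition. In the models of part (c), the selection probability is positive wherever $q$ is. So under those conditions, assuming positivity of selection does not narrow the bounds.

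### 3.4 Bounds for the Mediation Formula

Take the complete DAG on $(Z,X,M,Y)$, where $Z$ and $M$ may be vectors. Use the referral design with $T=\{Z,X\}$ and unrestricted selection, and suppose $p(x\mid z)>0$ and $p(x'\mid z)>0$. Within a stratum $z$, define

$$
\begin{aligned}
a(m)&=p(m,S=1\mid x,z), & b(m)&=p(m,S=1\mid x',z),\\
a_1(m)&=a(m)\,E[f(Y)\mid x,m,z,S=1], & a_0(m)&=a(m)-a_1(m),\\
c&=E[f(Y)S\mid x',z], & \varepsilon&=P(S=0\mid x',z).
\end{aligned}
$$

For $g\in\{a_0,a_1\}$, let

$$
u_{g,\tau}=\max\{a,\ \tau\sqrt{bg}\},
$$

and let $\tau_g$ be the largest $\tau\ge0$ with $\int u_{g,\tau}\le1$. If $bg=0$ almost everywhere, set $\tau_g=1$. Integrals are with respect to $\mu_M$, and $0/0=0$. With $\tilde u_g=u_{g,\min(\tau_g,1)}$, put

$$
\Phi(g)=\int\frac{bg}{u_{g,\tau_g}},\qquad \Lambda(g)=\int\Big(\tilde u_g-g+\frac{bg}{\tilde u_g}\Big)-1 .
$$

**Theorem 4.** *With $E_Z$ denoting the average over the population law of $Z$,*

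$$
\begin{aligned}
E_Z\Phi(a_1)\ &\le\ E[Y(x,M(x'))]\ \le\ 1-E_Z\Phi(a_0),\\
E_Z\{\Phi(a_1)-c-\varepsilon\}\ &\le\ \mathrm{NDE}\ \le\ E_Z\{1-\Phi(a_0)-c\},\\
E_Z\Lambda(a_0)\ &\le\ \mathrm{NIE}\ \le\ -E_Z\Lambda(a_1).
\end{aligned}
$$

*If $M$ has two unseen values and $f$ attains 0 and 1, each bound is attained.*

The NIE here does not satisfy the condition of Theorem 2, and its bounds need a separate argument.

Two variations are useful in practice. If a binary $X$ is not recorded on the unselected units, the bounds in each stratum are optimized over the single unknown $p(x\mid z)$. If $M$ has a known finite range, the first two lines become sharp when $\Phi$ is computed with $b+\varepsilon 1_{\{m^*\}}$ in place of $b$ and minimized over the category $m^*$.

### 3.5 Limits of Tractability

Let $G_3$ be the following graph. Baseline variables $Z_1,Z_2,Z_3$ form a complete DAG, and a binary exposure $X$ has no parents. Each mediator $M_i$, $i=1,2,3$, has parents $X$ and $Z_i$. All seven variables are parents of $Y$. Use the referral design with $T=\{Z_1,Z_2,Z_3,X\}$ and unrestricted selection.

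**Theorem 5.** *For categorical data on $G_3$, it is NP-hard to compute any of the following to within an additive error that is inverse polynomial in the table size.*

*(a) The sharp lower bound on $E[Y(1,M(0))]$, if the mediators are known to be binary.*

*(b) The same bound under Assumption 1, if $M_1$ and $M_2$ may have an unmeasured common cause.*

*(c) The sharp lower bound on the NIE under Assumption 1.*

Parts (a) and (c) separate estimands on a single graph. With binary mediators, the total effect is a convex problem by Theorem 3(b), while the cross-world mean is NP-hard. With open ranges, the NDE is a convex problem, while the NIE is NP-hard.

## 4 Numerical Study

We give two examples that can be checked by hand. In both, the exposure is recorded for everyone, there are no covariates, and selection is unrestricted.

The first shows that mediation can be much more sensitive to dropout than a total effect. Let 10% of each arm drop out. Let the two recorded mediator categories have $a=(0.1,0.8)$ and $b=(0.8,0.1)$, with selected outcome means $(0.5,0.75)$ under $x$. For both choices of $g$, we find $\tau_g=1$ and $u_{g,1}=(0.2,0.8)$.

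| Quantity | Naive value | Sharp bounds |
|---|---|---|
| $E[Y(x)]$ | 0.722 | [0.650, 0.750] |
| $E[Y(x,M(x'))]$ | 0.528 | [0.275, 0.775] |
| NIE | 0.194 | [−0.025, 0.375] |

Subtracting the first two intervals would give the wider interval $[-0.125,0.475]$.

The second example shows that the graph carries information about the dropouts. Let $M_1$ and $M_2$ be conditionally independent given $X$, with recorded categories 0 and 1. Under $x$, nobody drops out, all four configurations occur, and $Y=1\{M_1\ne M_2\}$. Under $x'$, 30% drop out. The selected mass is 0.22 on each of $(0,0)$ and $(1,1)$, and 0.13 on each of the other two configurations.

Write $u$ and $w$ for the deficient kernels of the two mediators under $x'$. For $E[Y(x,M(x'))]$, the objective in (3) is

$$
u_0w_1+u_1w_0\ \ge\ 2\sqrt{u_0w_0\,u_1w_1}\ \ge\ 0.44,
$$

with equality when all four entries are $\sqrt{0.22}$. The same point minimizes $u_0w_0+u_1w_1$. The sharp bounds are therefore $[0.44,0.56]$. Without the conditional independence they are $[0.26,0.56]$.

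## 5 Case Study: Dropout in Liver Transplant Evaluation

In Table 1 of Khan et al. (2025), 174 of 593 referred patients were not evaluated. Their analysis lets dropout depend only on baseline social determinants $Z$. The exposure $X$ is insurance status, $M$ is the psychosocial review, and $Y$ is listing. We do not have the patient-level data, so we describe only what the results provide in this design.

Suppose first that dropout may also depend on insurance and psychosocial status. Given positive densities, $Z$ and $Y$ are determined, so Theorem 2 applies to both natural effects, on either scale. Assumption 1 here allows patients who never finish the evaluation to lie outside the categories recorded for those who do. If one prefers to rule this out, the bounds remain valid.

If dropout may also depend on a patient's prospects of being listed, Theorem 4 applies.

Finally, their graph makes disease-related variables independent of the review given $Z$ and $X$. These variables are not needed for the reweighted formula. The second example of Section 4 shows that independences of this kind can narrow the bounds once dropout is nonignorable, which is a reason to record them.

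## 6 Conclusion

For DAGs with open ranges, sharp bounds on an edge-consistent path-specific mean come from minimizing the edge g-formula over kernels of mass at most one. This gives a single convex procedure for every selection mechanism. It returns a point exactly when the data identify the mean.

The results do not cover confounding that the measured variables fail to control, and Theorem 5(b) shows that sharp bounds in that setting are NP-hard. External data on non-ancestral sets and edge-inconsistent effects are also outside their scope. It remains open which graphs with bidirected edges admit a convex description, and exactly which indirect effects do.

## Appendix

### A.1 Lemmas

**Lemma 1.** *For every compatible model there is $\theta\in\Theta$ such that, for all $\alpha$,*

$$
\ell_\alpha(\theta;f)\le\psi_\alpha\le1-\ell_\alpha(\theta;1-f).
$$

**Proof:** We use the measurable Radon–Nikodym theorem: if $K\ll K'$ are finite kernels into a standard Borel space, then $dK/dK'$ has a jointly measurable version (Dellacherie and Meyer, 1982, V.58). Apply it to $K_v$ and $K_v+\mu_v'$, where $\mu_v'$ is a finite measure equivalent to $\mu_v$. This gives a jointly measurable density $\theta_v$ for the absolutely continuous part of $K_v$. It also gives a measurable set $N_v$ of pairs $(\omega_v,\omega_{\mathrm{Pa}(v)})$ whose sections are $\mu_v$-null and carry the singular part. Condition (C1) is immediate.

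For ancestral $B$, let $E_B$ be the set of $\omega_B$ that avoid $N_v$ for every $v\in B$. Its complement is $\mu_B$-null by Fubini's theorem. By induction along a topological order, the law $P_B$ restricted to $E_B$ has density $\prod_{v\in B}\theta_v$.

For $B\in\{A_j,W_j\}$ we have $\mathrm{Pa}(S_j)\subseteq B$, so the $B$-marginal of $Q_j$ is $s_jP_B$. This marginal is absolutely continuous, and hence is carried by $E_B$. This proves (C2).

The same induction shows that the measure in (1) dominates the measure with density $\prod_{v\in H}\theta_v(\omega_v\mid\omega_{\mathrm{Pa}(v)\setminus X},\alpha_v)$. Integrating $f$ and $1-f$ gives the two inequalities. ∎

Under Assumption 1, call the two designated unseen values of each variable its *flags*. Fix $\theta\in\Theta$ with associated functions $s_j$, and let $\sigma_v=1-\int\theta_v\,d\mu_v$ be the *remainder* of $v$. A *completion* of $\theta$ is any model of the following form.

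- If no parent of $v$ is flagged, then $v$ has density $\theta_v$, and it takes a flag with the remaining probability $\sigma_v$.
- If a parent of $v$ is flagged, then $v$ takes a flag.
- $S_j=1$ with probability $s_j$ if no parent of $S_j$ is flagged, and with probability zero otherwise.

The choice between the two flags may be random and may depend on the parents.

**Lemma 2.** *Every completion is compatible. Under $\alpha$, let $F$ be the event that some vertex of $H$ is flagged. Then:*

*(i) $Y$ is flagged on $F$.*

*(ii) $E_\alpha[f(Y)1_{F^c}]=\ell_\alpha(\theta;f)$ and $P_\alpha(F)=1-\ell_\alpha(\theta;f)-\ell_\alpha(\theta;1-f)$.*

*(iii) Almost surely on $F$, the first flagged vertex of $H$ in a fixed topological order is undetermined.*

**Proof:** Flags are null for the reference measures. So, for ancestral $B$, the law of $B$ restricted to unflagged configurations has density $\prod_{v\in B}\theta_v$. A flag anywhere in $A_j$ passes to a parent of $S_j$ and forces $S_j=0$. By (C2) for $A_j$,

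$$
P(S_j=1)=\int s_j\prod_{v\in A_j}\theta_v\,d\mu_{A_j},
$$

which is the total mass of $Q_j$. By (C2) for $W_j$, the selected units with no flag in $W_j$ have law $Q_j$. They therefore account for all selected units, and the model is compatible.

Each vertex of $H$ has a directed path to $Y$ inside $H$, which gives (i). The law of $H$ under $\alpha$, restricted to $F^c$, has the product density that appears in $\ell_\alpha$. This gives (ii).

For (iii), let $v$ be determined by sample $j$. It is not an ancestor of $S_j$, so it is independent of $S_j$ given its parents. Hence

$$
0=P(S_j=1,\ v\text{ flagged})\ \ge\ \int q_j(\omega_{\mathrm{Pa}(v)})\,\sigma_v\,d\mu_{\mathrm{Pa}(v)},
$$

and $\sigma_v=0$ almost everywhere. This remains true with the exposure parents fixed at $\alpha_v$, because that value has positive reference measure. On the event that no earlier vertex of $H$ is flagged, the other parents of $v$ have an absolutely continuous law. So $v$ is almost surely not the first flagged vertex. ∎

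**Lemma 3.** *Let $\theta^0,\theta^1\in\Theta$ and $0<t<1$, and put $\theta^t_v=(\theta_v^0)^{1-t}(\theta_v^1)^t$. Then $\theta^t\in\Theta$ and*

$$
\ell_\alpha(\theta^t;f)\le\ell_\alpha(\theta^0;f)^{1-t}\,\ell_\alpha(\theta^1;f)^t.
$$

*The left side is continuous in $t$ on $(0,1)$.*

**Proof:** Condition (C2) holds with $s_j^t=(s_j^0)^{1-t}(s_j^1)^t$. Hölder's inequality gives both (C1) and the displayed bound. The integrand of $\ell_\alpha(\theta^t;f)$ is convex in $t$, and the integral is at most one by (C1). A finite convex function on $(0,1)$ is continuous. ∎

### A.2 Proof of Theorem 1

Lemma 1 gives the inclusion $\subseteq$ in (2), without using Assumption 1.

For the converse, take $\theta\in\Theta$ and $r\in[0,1]$. Choose a completion in which $Y$, whenever it is flagged, takes the flag with $f=1$ with probability $r$. By Lemma 2, this model is compatible and

$$
\psi_\alpha=\ell_\alpha(\theta;f)+r\{1-\ell_\alpha(\theta;f)-\ell_\alpha(\theta;1-f)\}. \tag{5}
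$$

This proves (2) and (3). Convexity is Lemma 3.

It remains to show that (2) is an interval. Suppose that some $y\in(L_\alpha,U_\alpha)$ is missing from it. Then every $\theta\in\Theta$ satisfies

$$
\ell_\alpha(\theta;f)>y\qquad\text{or}\qquad\ell_\alpha(\theta;1-f)>1-y .
$$

It cannot satisfy both, since the two left sides sum to at most one.

Choose $\theta^0$ with $\ell_\alpha(\theta^0;f)<y$ and $\theta^1$ with $\ell_\alpha(\theta^1;1-f)<1-y$. Along $\theta^t$, the two inequalities partition $(0,1)$ into two open sets. By Lemma 3, the first inequality fails for $t$ near 0 and the second fails for $t$ near 1. Both sets are therefore nonempty, which contradicts the connectedness of $(0,1)$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Lemma 1 supplies one $\theta$ for both interventions, so the identified set lies in the union of rectangles.

Conversely, fix $\theta\in\Theta$ and $r_\alpha,r_\beta\in[0,1]$. We use the two flags to tell $Y$ which intervention is in force. A flagged vertex $v\in H$ has *type 1* if either of the following holds, and *type 0* otherwise:

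- $v\in D$ and its exposure parents equal $\alpha_v$;
- some parent of $v$ in $H$ is flagged with type 1.

For $v\ne Y$, the choice of flag records the type. A flagged $Y$ takes the flag with $f=1$ with probability $r_\alpha$ if it has type 1, and with probability $r_\beta$ otherwise. These rules depend only on parents, so they define a completion.

Under $\beta$, the first condition never holds, so no vertex has type 1. Under $\alpha$, on the event $F$, some undetermined vertex is almost surely flagged by Lemma 2(iii). By hypothesis its flag passes to a vertex of $D$. That vertex has type 1, and its type passes along a path in $H$ to $Y$.

Thus (5) holds for $\alpha$ with $r_\alpha$ and for $\beta$ with $r_\beta$, and the whole rectangle is attained. Minimizing $\psi_\alpha-\rho\psi_\beta$ over each rectangle gives (4). ∎

For the corollary, treat the entries of the $\theta_v$ and $s_j$ as unknowns. Call an unknown *active* if it occurs in an equation of (C2) with a positive right side. All unknowns are at most one, so each active unknown lies in $[q_{\min},1]$ at every feasible point.

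Setting the inactive unknowns to zero preserves feasibility and does not increase any objective. Since $\Theta\neq\emptyset$, each equation with right side zero contains an inactive unknown, and so it then holds automatically.

In the logarithms of the active unknowns, (C2) is linear. The objectives and the left sides of (C1) are nonnegative combinations of polynomially many exponentials of linear forms. The domain is a box with sides $[\log q_{\min},0]$. On this box the functions and their gradients are polynomially bounded (apart from the factor $\rho$) and can be evaluated in polynomially many operations. For such a convex program, the ellipsoid method finds a $\delta$-feasible, $\delta$-optimal point in the stated number of operations (Ben-Tal and Nemirovski, 2001, Lecture 5). ∎

### A.4 Proof of Theorem 3

Under unrestricted selection and (C1), condition (C2) is equivalent to

$$
\prod_{v\in W_j}\theta_v\ge q_j\quad\text{almost everywhere, for all } j. \tag{6}
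$$

For an unselected sample, (6) forces equality because $q_j$ has mass one. In particular, $\prod_{v\in T}\theta_v$ has mass one, so the remainders of the vertices in $T$ are almost surely never used. The set $T\cap H$ is ancestral and is unaffected by the interventions, so this also holds for its vertices under $\alpha$ and $\beta$.

**(a)** Use flags only in $H^\circ$, as in a completion. For $v\notin H^\circ\cup\{Y\}$, use the density $\theta_v$ and put the remainder anywhere. Choose $y^0,y^1$ with $f(y^i)=i$. Where a completion would flag $Y$, let it equal $y^1$ with probability $r$ and $y^0$ otherwise. If $Y\in D$, let $r$ be $r_\alpha$ when the exposure parents of $Y$ equal $\alpha_Y$, and $r_\beta$ otherwise.

The law of $W_j$ dominates the measure with density $\prod_{v\in W_j}\theta_v$, so the model is compatible by (6). If any vertex of $H$ uses its remainder, then almost surely $Y$ is drawn by the rule just given. Hence (5) holds, and the proofs of Theorems 1 and 2 apply.

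**(b)** Here $H=V\setminus X$. For $v\in H\setminus\{Y\}$, let $c_v=\int\theta_v\,d\mu_v$, a function of $\omega_{\mathrm{Pa}(v)}$. Replace $\theta_v$ by $\theta_v/c_v$, or by a fixed probability density where $c_v=0$. Replace $\theta_Y$ by $\theta_Y\prod_{v\in H\setminus\{Y\}} c_v$. This is allowed because every other variable is a parent of $Y$, and it preserves (C1).

The product over $V$ is unchanged almost everywhere. An ancestral set other than $V$ omits $Y$, so its product can only increase. Thus (6) is preserved. Under an ordinary intervention, the two occurrences of each $c_v$ are evaluated at the same exposure values and cancel, so $\ell_\alpha$ and $\ell_\beta$ are unchanged. The vertices of $H^\circ$ now have no remainder, and the construction in (a) uses no flags.

**(c)** We treat $L_\alpha$; the upper bound follows by replacing $f$ with $1-f$. Let $n=|V\setminus T|$, let $q/p_T\le C$, and fix $\delta\in(0,1)$.

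Apply Lemma 1 to the data $(p_T,\lambda q)$, and multiply each resulting kernel outside $T$ by $\lambda^{-1/n}$. This gives a point of $\Theta$ whose kernels outside $T$ have mass at most $\lambda^{-1/n}<1$. Take its geometric mean, with a small weight, with a near minimizer of (3). By Lemma 3 and Hölder's inequality, we obtain $\theta\in\Theta$ and $\gamma\in(0,\delta]$ such that $\ell_\alpha(\theta;f)\le L_\alpha+\delta$ and all masses outside $T$ are at most $1-2\gamma$.

Now add $\gamma$ to each $\theta_v$ with $v\notin T$. These kernels are then at least $\gamma$, and their remainders are at least $\gamma$. Changing one factor at a time shows that $\ell_\alpha(\theta;f)\le L_\alpha+(n+1)\delta$.

For $v\in H^\circ$, choose a set $B_v$ of measure $\kappa\in(0,(\delta\gamma)^n/C]$. Put $B_Y=\{f\le\delta\}$, and $B_v=\Omega_v$ for all other $v$. Call $v$ *alerted* if some parent $w\in H^\circ$ lies in $B_w$. No vertex of $T$ is ever alerted. Give $v$ the density $\theta_v$ if it is not alerted and $\delta\theta_v$ if it is, and in either case spread the remaining mass uniformly over $B_v$.

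We check compatibility. If no $v\in H^\circ$ lies in $B_v$, the joint density is at least $\prod_v\theta_v\ge q$. Otherwise, one factor outside $T$ is at least $\gamma/\kappa$ and the others are at least $\delta\gamma$. The joint density is then at least $Cp_T\ge q$.

Finally, generate $H$ under $\alpha$ and distinguish three cases.

- No vertex is alerted or uses its remaining mass. This contributes at most $\ell_\alpha(\theta;f)$ to $\psi_\alpha$.
- Some alerted vertex does not use its remaining mass. This has probability at most $n\delta$.
- Otherwise, almost surely some vertex of $H\setminus T$ uses its remaining mass. So does every later vertex on a path in $H$ from it to $Y$, and hence $f(Y)\le\delta$.

Therefore $\psi_\alpha\le L_\alpha+(2n+2)\delta$, and $\delta$ was arbitrary. ∎

### A.5 Proof of Theorem 4

We work within a stratum $z$. All constructions are measurable in $z$, and the complete DAG places no constraint across strata. The upper bounds follow from the lower bounds by replacing $f$ with $1-f$.

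*Two minimizations.* Let $\mathcal U=\{u\ge a:\int u\le1\}$. We claim that

$$
\Phi(g)=\min_{u\in\mathcal U}\int\frac{bg}{u},\qquad \Lambda(g)=\min_{u\in\mathcal U}\int\Big(u-g+\frac{bg}{u}\Big)-1. \tag{7}
$$

This is a standard Lagrange multiplier calculation. The claim is clear if $bg=0$ almost everywhere. Otherwise $\tau\mapsto\int u_{g,\tau}$ is continuous and unbounded, so $\int u_{g,\tau_g}=1$. If $\tau_g=0$, then $\mathcal U=\{a\}$ and the claim is again clear.

For $\tau>0$, the function $u_{g,\tau}$ minimizes $bg/u+u/\tau^2$ pointwise over $u\ge a$. Integrating at $\tau=\tau_g$ and using $\int u\le1$ gives the first identity. For the second, if $\tau_g\ge1$, the pointwise minimizer $u_{g,1}$ belongs to $\mathcal U$. If $0<\tau_g<1$, write

$$
\int\Big(u+\frac{bg}u\Big)=\int\Big(\frac{bg}u+\frac u{\tau_g^2}\Big)-(\tau_g^{-2}-1)\int u .
$$

Both terms on the right, with their signs, are minimized over $\mathcal U$ by $u_{g,\tau_g}$.

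*Validity.* In a compatible model, let $u$ be the density of the absolutely continuous part of $K_M(\cdot\mid x,z)$. Let $\eta(m)$ be the mean of $f$ under $K_Y(\cdot\mid x,m,z)$. Then $u\in\mathcal U$, and almost everywhere

$$
u\eta\ge a_1,\qquad u(1-\eta)\ge a_0 .
$$

Also, $K_M(\cdot\mid x',z)$ dominates $b\,d\mu_M$. Hence the cross-world mean is at least $\int b\eta\ge\int ba_1/u\ge\Phi(a_1)$. The mean under $x'$ is at most $c+\varepsilon$, which gives the bound on the NDE.

For the NIE, we have

$$
1+\mathrm{NIE}\ \ge\ \int h,\qquad h=u\eta+b(1-\eta)=b+(u-b)\eta .
$$

Let $u'=\min\{u,\max(a,b)\}$, which belongs to $\mathcal U$. We show that $h\ge u'-a_0+ba_0/u'$ pointwise. This is trivial if $u'=0$. Otherwise there are three cases.

- If $u\le b$, then $u'=u$, and the inequality follows from $\eta\le1-a_0/u$.
- If $a<b<u$, then $u'=b$, and the inequality reads $h\ge b$.
- If $b\le a$ and $b<u$, then $u'=a$, and $h\ge b+a_1(1-b/u)\ge b+a_1(1-b/a)=a-a_0+ba_0/a$.

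By (7), $\mathrm{NIE}\ge\Lambda(a_0)$.

*Attainment.* Let $u$ be the relevant minimizer in (7), and let $m^\circ$ and $m^{\circ\circ}$ be unseen values of $M$. Under $x$, give the unselected units the mediator density $u-a$, and put their remaining mass at $m^\circ$. Under $x'$, put all unselected units at $m^{\circ\circ}$.

For the first two bounds, give $f=0$ to all unselected units under $x$. Also set $\eta=0$ at $m^{\circ\circ}$ and wherever $u=0$, where the data do not constrain it. Give $f=1$ to all unselected units under $x'$. The cross-world mean is then $\Phi(a_1)$, and the mean under $x'$ is $c+\varepsilon$.

For the NIE, give $f=1$ to the units with mediator density $u-a$, and set $\eta=1$ wherever $u=0$. Thus $\eta=1-a_0/u$ almost everywhere. Set $\eta(m^\circ)=0$ and $\eta(m^{\circ\circ})=1$. The mean under $x$ is $\int(u-a_0)$, and the cross-world mean is $1-\int ba_0/u$. Their difference is $\Lambda(a_0)$.

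*Known finite range.* In this case the law of $M$ under $x'$ is any probability vector $w\ge b$. For fixed $w$, the least cross-world mean is $\min_{u\in\mathcal U}\int wa_1/u$; requiring $\int u=1$ changes nothing, because the objective is nonincreasing in $u$. The objective is linear in $w$, so the overall minimum is attained at some $w=b+\varepsilon1_{\{m^*\}}$. The outcomes of the unselected units under $x'$ remain free. This proves the variation stated after the theorem. ∎

### A.6 Proof of Theorem 5

We reduce from 3-SAT, maximum cut, and minimum vertex cover, which are NP-hard (Garey and Johnson, 1979). In each instance $X$ is a fair coin, and $Z=(Z_1,Z_2,Z_3)$ is independent of $X$ and uniform on $N$ strata. The recorded values of each $M_i$ and of $Y$ are 0 and 1, with $f(0)=0$ and $f(1)=1$. All tables have polynomial size.

**(a)** Take a formula with three distinct variables in each clause. The strata are the triples $(i,i,i)$, one for each variable $i$, and the triples of variables that occur in clauses.

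Under $X=1$, everyone is selected and $M$ is uniform on $\{0,1\}^3$. In a stratum $(i,i,i)$, set $Y=1$ exactly when the mediators are not all equal. In a clause stratum, set $Y=1$ exactly when $M$ falsifies a clause on that triple. Under $X=0$, nobody is selected.

The data fix the kernel of $Y$ under $X=1$ and leave the binary kernels of the $M_i$ under $X=0$ free. The mean $E[Y(1,M(0))]$ is multilinear in these kernels, so it is minimized by deterministic ones. These are three truth assignments. The mean is zero if the assignments agree and satisfy the formula, and at least $1/N$ otherwise.

**(b)** Take a graph with edge set $E$. Let $Z_3$ be constant, and let $M_3=0$ in all selected units. The strata $(Z_1,Z_2)$ are the pairs $(i,i)$ for vertices $i$, and one pair $(i,k)$ for each edge.

Under $X=1$, everyone is selected and $(M_1,M_2)$ is uniform on $\{0,1\}^2$. Set $Y=1$ exactly when $Z_1\ne Z_2$ and $M_1=M_2$. Under $X=0$, nobody is selected in the edge strata. Everyone is selected in the diagonal strata, where $M_1=M_2$ is a fair coin and $Y=0$.

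Let $R$ be the unmeasured cause, which is independent of $(Z,X)$. Consider $X=0$. The diagonal strata force $M_3=0$. Given $R$ and $Z_1=Z_2=i$, the mediators $M_1$ and $M_2$ are independent and almost surely equal. Both therefore equal a bit $c_R(i)$ determined by $R$. It follows that $N\,E[Y(1,M(0))]$ is the expected number of edges not cut by $c_R$.

Conversely, any cut is realized by a compatible model in which $R$ is a fair coin that exchanges its two sides. The sharp lower bound is thus $(|E|-\text{maximum cut})/N$.

**(c)** Vertex cover remains NP-hard on graphs with a given proper 3-coloring. Indeed, subdividing every edge twice produces such a graph and increases the cover number by the number of original edges (Poljak, 1974). Take such a graph, with cover number $k$.

Let $Z_i$ range over color class $i$ and a blank symbol. The strata are the empty set, the single vertices, and the edges. Each is written as a triple, with its vertices in the positions of their colors and blanks elsewhere. Let $e_z\in\{0,1\}^3$ indicate the nonblank positions of stratum $z$, and put $\kappa=1/(2N)$.

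Under $X=0$, everyone is selected and $Y=0$. The $M_i$ are independent, with $M_i=0$ if $Z_i$ is blank and $M_i\sim\text{Bernoulli}(\kappa)$ otherwise. Under $X=1$, the selected fraction is 1 in the empty stratum, 0 in the vertex strata, and $\kappa^2$ in the edge strata. All these selected units have $M=e_z$ and $Y=0$.

In a compatible model, let $P_{x,z}$ be the law of $M$ given $X=x$ and $Z=z$. Let $\eta_z(m)$ be the mean of $f(Y)$ given $X=1$, $Z=z$, and $M=m$. Then

$$
N(1+\mathrm{NIE})=\sum_zC_z,\qquad C_z=\int\eta_z\,dP_{1,z}+\int(1-\eta_z)\,dP_{0,z}\ \ge 0 .
$$

The empty stratum has $C_z=1$, and it forces $M_i=0$ whenever $Z_i$ is blank. For a vertex $w$ of color $i$, let $u_w=P(M_i=1\mid Z_i=w,X=1)$. The configuration $e_w$ alone gives $C_w\ge\min(u_w,\kappa)$.

Compatibility requires $u_wu_{w'}\ge\kappa^2$ on every edge $ww'$. So $\{w:u_w\ge\kappa\}$ is a vertex cover, and $\sum_zC_z\ge1+\kappa k$.

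Conversely, take a minimum cover. Set $u_w=1$ on it and $u_w=\kappa^2$ off it, and put the remaining mass of each mediator on an unseen value. Set $\eta_z=0$ whenever a mediator is unseen. Set $\eta_z(e_z)=0$ unless $z$ is a vertex outside the cover. Set $\eta_z=1$ in all other cases, with $Y$ always taking the value 0 or 1.

This model is compatible. It has $C_z=\kappa$ at the cover vertices, and $C_z=\kappa^2$ at the other vertices and at the edges. Hence

$$
1+\kappa k\ \le\ N(1+\inf\mathrm{NIE})\ \le\ 1+\kappa\big(k+\tfrac12\big).
$$

An approximation to $\inf\mathrm{NIE}$ within $\kappa/(5N)$ therefore determines $k$. ∎

## References

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.

Ben-Tal, A. and Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. SIAM.

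Correa, J. D., Tian, J. and Bareinboim, E. (2018). Generalized adjustment under confounding and selection biases. *AAAI*.

Cortes-Gomez, S., Dulce, M., Patino, C. and Wilder, B. (2023). Statistical inference under constrained selection bias. arXiv:2306.03302.

Dellacherie, C. and Meyer, P.-A. (1982). *Probabilities and Potential B*. North-Holland.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association* 119.

Duffin, R. J., Peterson, E. L. and Zener, C. (1967). *Geometric Programming*. Wiley.

Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Gabriel, E. E., Sjölander, A. and Sachs, M. C. (2023). Nonparametric bounds for causal effects in imperfect randomized experiments. *Journal of the American Statistical Association* 118.

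Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. *Journal of the American Statistical Association* 95.

Huber, M. and Lafférs, L. (2022). Bounds on direct and indirect effects under treatment/mediator endogeneity and outcome attrition. *Econometric Reviews* 41.

Khan, Z., Sequeira, L., Strauss, A. T., Jain, V., Dixon, J., Moughames, E., Vong, T. and Malinsky, D. (2025). Mediation analysis in the presence of sample selection bias with an application to disparities in liver transplantation listing. arXiv:2509.01969.

Lauritzen, S. L. (1999). Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University.

Malinsky, D., Shpitser, I. and Richardson, T. (2019). A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*.

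Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Pearle, P. M. (1970). Hidden-variable example based upon data rejection. *Physical Review D* 2.

Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae* 15.

Sachs, M. C., Jonzon, G., Sjölander, A. and Gabriel, E. E. (2023). A general method for deriving tight symbolic bounds on causal effects. *Journal of Computational and Graphical Statistics* 32.

Shpitser, I. and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics* 44.

Sjölander, A. (2009). Bounds on natural direct effects in the presence of confounded intermediate variables. *Statistics in Medicine* 28.

Zaffalon, M., Antonucci, A., Cabañas, R., Huber, D. and Azzimonti, D. (2022). Bounding counterfactuals under selection bias. arXiv:2208.01417.

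Zuo, S., Ghosh, D., Ding, P. and Yang, F. (2022). Mediation analysis with the mediator and outcome missing not at random. arXiv:2212.05577.
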